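\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{LEMMA}{Lemma}[section]
\newtheorem{THEOREM}{Theorem}[section]
\newtheorem{PROBLEM}{Problem}[section]
\newtheorem{COROLLARY}{Corollary}[THEOREM]
\theoremstyle{definition}
\newtheorem{DEFINITION}{Definition}[section]
\theoremstyle{remark}
\newtheorem{OBSERVATION}{Observation}[section]
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\x{\mathbf{x}}
\def\SIG{\boldsymbol{\Sigma}^1_2}
\def\PII{\boldsymbol{\Pi}^1_2}
\def\RE{\operatorname{Re}}

\begin{document}

\title{No Barankin-Type Criterion Decides the Existence of Unbiased Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barankin's theorem decides, through inequalities at finitely many test points, whether an unbiased estimator of finite variance exists. It is shown that the existence of an unbiased estimator, with no variance requirement, admits no criterion of this kind. Already for a smooth signal depending on one real parameter and observed in white Gaussian noise in $\R^6$, the solvable problems form a $\SIG$-complete set. This excludes every Borel, analytic or coanalytic criterion, and every duality theorem in which unsolvability is witnessed by a Borel-verifiable certificate. The same holds for the finite variance problem when Barankin's postulate is dropped. For smooth discrete families, completeness is $\PII$-complete, and the existence of a uniformly minimum variance unbiased estimator is neither $\SIG$ nor $\PII$.
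\end{abstract}

\section{Introduction}

The question studied here is the first one in the theory of unbiased estimation. Given probability measures $P_\theta$ and a function $g$, when is there a $\psi$ with $\int\psi\,dP_\theta=g(\theta)$ for every $\theta$? Halmos, \cite{HALMOS}, and Bickel and Lehmann, \cite{BL}, treated large nonparametric families. For a general family Barankin, \cite{BARANKIN}, gave a necessary and sufficient condition under two restrictions. The estimator must have a finite moment of some order greater than one at a point $\theta_T$, and the likelihood ratios must have finite conjugate moments there. His duality method is developed further in \cite{LECAM, JSH}. Cernuschi-Fr\'{\i}as, \cite{CF}, separates three problems: the unrestricted one, the one with finite covariance, and the one with finite covariance under Barankin's postulate. He solves the third for vector parameters.

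It is natural to expect that a finer duality argument would settle the first two. For bounded statistics such arguments work in great generality, see e.g.\ the characterization of testable hypotheses in \cite{LRR}. We prove that for unbiased estimation they cannot work. The obstruction appears in the standard model of signal processing,
\[
X=s(\theta)+\text{white Gaussian noise},
\]
where $\theta$ runs over a compact interval, $s$ is a $C^\infty$ embedded curve in $\R^6$, and $\theta$ itself is to be estimated. The statement ``there is a $\psi$ such that for all $\theta$ \dots'' defines a $\SIG$ set of curves. We show that this set is $\SIG$-complete, so that the definition has no logically simpler equivalent. Barankin's condition, in the same model, defines a countable union of closed sets.

Completeness in a projective class has been used to rule out characterizations in ergodic theory, \cite{FRW}, and in Borel combinatorics, \cite{TV}. The closest earlier results are those of Becker, \cite{BECKER}, on pointwise convergent subsequences, and of Becker, Kahane and Louveau, \cite{BKL}, on thin sets of harmonic analysis. The coding by chains and antichains used below follows their method. We know of no earlier result of this type on unbiased estimation. The main work is to realize the coding inside a Gaussian family of fixed dimension.

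Section \ref{sec:FORM} states the problems and fixes the terminology. Section \ref{sec:SEL} introduces a combinatorial selection problem, and Section \ref{sec:COMP} applies its coding to completeness and to uniformly best estimators. The signal is constructed in Section \ref{sec:SIG}, and in Section \ref{sec:EQ} its unbiased estimators are matched with the solutions of the selection problem. Section \ref{sec:MAIN} contains the Main Theorem. An interpolation lemma is proved in the Appendix.

\section{Formalization of the existence problem}\label{sec:FORM}

\subsection{The two problems}
An \emph{unbiased estimator} of $g$ is a measurable $\psi$ with $\int|\psi|\,dP_\theta<\infty$ and $\int\psi\,dP_\theta=g(\theta)$ for every $\theta$. The following are the existence parts of Problems 2.1 and 2.2 of \cite{CF}. A vector problem is solvable iff each component is, so $g$ will be real valued.

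\begin{PROBLEM}[Basic Problem]\label{prob:BASIC}
Decide whether $g$ has an unbiased estimator.
\end{PROBLEM}

\begin{PROBLEM}[Finite Variance Problem]\label{prob:VAR}
Decide whether $g$ has an unbiased estimator with finite variance at a given $\theta_T$.
\end{PROBLEM}

Barankin's postulate requires that the ratios $\pi_\theta=dP_\theta/dP_{\theta_T}$ exist and belong to $L_2(P_{\theta_T})$. Under it, by \cite{BARANKIN}, Problem \ref{prob:VAR} is solvable iff there is a constant $K$ such that
\begin{equation}\label{eq:BAR}
\Bigl|\sum_j a_j\bigl(g(\theta_j)-g(\theta_T)\bigr)\Bigr|\le K\,\Bigl\|\sum_j a_j\pi_{\theta_j}\Bigr\|_{L_2(P_{\theta_T})}
\end{equation}
for all finite choices of test points $\theta_j$ and real coefficients $a_j$.

From now on $\Theta=[-3,4]$; any compact interval would do. The \emph{Gaussian family with signal} $s:\Theta\to\R^d$ is $P_\theta=N(s(\theta),I_d)$. It satisfies the postulate at every $\theta_T$. Hence the set of $g\in C^\infty(\Theta)$ for which Problem \ref{prob:VAR} is solvable is the union, over $K\in\N$, of the closed sets defined by (\ref{eq:BAR}).

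\subsection{Projective sets}
We use the following standard material, \cite{KECHRIS}, Sections 25, 36 and 37. In Polish spaces, \emph{analytic} sets are the projections of Borel sets, and \emph{coanalytic} sets are their complements. The $\SIG$ sets are the projections of coanalytic sets, and the $\PII$ sets are their complements. Analytic and coanalytic sets are both $\SIG$ and $\PII$.

A set is \emph{$\SIG$-hard} if every $\SIG$ subset of $2^\N$ is its preimage under a continuous map. It is \emph{$\SIG$-complete} if it is also $\SIG$. The same terms are used for $\PII$. Since the two classes differ on $2^\N$, a set which is hard for one of them does not belong to the other.

Write $x|n$ for the first $n$ terms of a sequence $x$. For every $\SIG$ set $R\subseteq2^\N$ there is a tree $T$ on $2\times2\times\N$ such that $z\in R$ iff $z$ has a \emph{witness}. A witness is an $x\in2^\N$ for which
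\begin{equation}\label{eq:WIT}
\text{no } u\in\N^\N \text{ satisfies } (z|n,\,x|n,\,u|n)\in T \text{ for all } n .
\end{equation}
By Kond\^o's uniformization theorem we may and do choose $T$ so that each $z$ has at most one witness.

\begin{OBSERVATION}\label{obs:UPPER}
Regard estimators as points of the Polish space $L_0(N(0,I_d))$, with convergence in measure. The integrals $\int\min(\psi^\pm,k)\,dN(s(\theta),I_d)$ are continuous in $(\psi,s,\theta)$. Thus ``$\psi$ is integrable at $\theta$, with mean $g(\theta)$'' is a Borel condition on $(\psi,s,g,\theta)$. Finiteness of a variance under a nondegenerate Gaussian law is Borel for the same reason. Therefore the solvable instances of both problems form $\SIG$ sets.
\end{OBSERVATION}

\subsection{Laplace transform form}
For a locally finite signed measure $\nu$ on $\R^d$, define its \emph{transform} and its \emph{cost} at a point $s$ by
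\[
\widehat\nu(s)=\int e^{s\cdot\xi}\,d\nu(\xi),\qquad M_\nu(s)=\int e^{s\cdot\xi}\,d|\nu|(\xi).
\]

\begin{LEMMA}\label{lem:LAP}
Consider the Gaussian family with signal $s$.
\begin{enumerate}
\item If $\sum_kM_{\nu_k}(s(\theta))<\infty$ for every $\theta$, then $\sum_k\widehat\nu_k(s(\theta))$ has an unbiased estimator with $|\psi(\x)|\le Ce^{|\x-s(0)|^2/2}$.
\item If $g$ has an unbiased estimator, there is a $\nu$ with $M_\nu(s(\theta))<\infty$ and $\widehat\nu(s(\theta))=e^{|s(\theta)|^2/2}g(\theta)$ for every $\theta$.
\end{enumerate}
\end{LEMMA}
\begin{proof}
For 1, take $\psi(\x)=\sum_k\int e^{\x\cdot\xi-|\xi|^2/2}\,d\nu_k(\xi)$. The exponent is at most $s(0)\cdot\xi+|\x-s(0)|^2/2$, which gives the bound. Fubini's theorem gives the mean. For 2, take $d\nu=\psi\,dN(0,I_d)$.
\end{proof}

\section{A selection problem}\label{sec:SEL}

Binary words are ordered by extension, and $2^n$ is the set of words of length $n$.

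\begin{DEFINITION}
A \emph{clause of level} $n\ge1$ is a nonempty subset of $2^n$. Call $\mathcal C$ the countable set of all clauses. A set $A\subseteq\mathcal C$ is \emph{solvable} if some set of words with no infinite chain meets every clause of $A$.
\end{DEFINITION}

Each level has finitely many clauses. Hence $A$ is solvable iff one can select a word $t(c)\in c$ for each $c\in A$ so that every $y\in2^\N$ extends $t(c)$ for only finitely many $c$.

Fix a $\SIG$ set $R$ with its tree $T$. Divide the coordinates of $2^\N$ into consecutive nonempty finite blocks, numbered $n=0,1,\dots$. Each value of block $n$ codes either a blank or a pair $(p,u)$, where $p\in2^n$ and $u$ is a sequence of length at most $n$ with terms in $\{0,\dots,n\}$. The blocks are taken long enough for all these possibilities to occur. Call $l(n)$ the total length of blocks $0,\dots,n$.

Given $z\in2^\N$ and $p\in2^n$, define $U_p\subseteq2^{l(n)}$ as follows. List in order the pairs $(p_1,u_1),\dots,(p_k,u_k)$ coded by the nonblank blocks of a word. The word belongs to $U_p$ if $p_k=p$ and one of these conditions holds:
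\begin{itemize}
\item[($\alpha$)] the words $p_1,\dots,p_k$ are pairwise incomparable;
\item[($\beta$)] $p_1\subsetneq\dots\subsetneq p_k$, $\;u_1\subsetneq\dots\subsetneq u_k$, and $(z|j,\,p|j,\,u_k)\in T$ for $j=|u_k|$.
\end{itemize}
The set $U_p$ depends on $z$ only through $z|n$. Write $y\in[U_p]$ if $y|l(n)\in U_p$.

\begin{LEMMA}\label{lem:CODE}
\begin{enumerate}
\item A sequence $x$ is a witness for $z$ iff no $y$ belongs to infinitely many of the sets $[U_{x|n}]$.
\item If $z\notin R$ and $B$ is an infinite set of words, some $y$ belongs to $[U_p]$ for infinitely many $p\in B$.
\end{enumerate}
\end{LEMMA}
\begin{proof}
Suppose $y\in[U_{x|n}]$ for infinitely many $n$. From the second such $n$ on, ($\alpha$) fails, so ($\beta$) holds. The union $u$ of the sequences $u_k$ coded by $y$ then violates (\ref{eq:WIT}).

Conversely, let $u$ violate (\ref{eq:WIT}) for $x$, and let $B$ be any infinite set of initial segments of $x$. Choose $p_1\subsetneq p_2\subsetneq\cdots$ in $B$, with $|p_k|$ at least $k$ and at least every term of $u|k$. The sequence $y$ which codes the pairs $(p_k,u|k)$, and is blank elsewhere, lies in every $[U_{p_k}]$. This proves 1. It also proves 2 when $B$ contains an infinite chain.

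Otherwise, by Ramsey's theorem, $B$ contains pairwise incomparable words $p_k$ of strictly increasing lengths. Then let $y$ code the pairs $(p_k,\emptyset)$.
\end{proof}

\begin{THEOREM}\label{theo:SEL}
The solvable sets form a $\SIG$-hard subset of $2^{\mathcal C}$.
\end{THEOREM}
\begin{proof}
Let $A_z$ consist, for each $n$, of the clauses of level $l(n)$ which meet every $U_p$ with $p\in2^n$. The map $z\mapsto A_z$ is continuous. A set $D$ of words meets all the clauses of $A_z$ of level $l(n)$ iff $D\supseteq U_p$ for some $p\in2^n$. Indeed, if there is no such $p$, choosing one word from each $U_p\setminus D$ produces a clause that $D$ misses. The other direction is clear.

If $x$ is a witness for $z$, then $D=\bigcup_nU_{x|n}$ meets every clause of $A_z$, and it has no infinite chain by item 1 of Lemma \ref{lem:CODE}. If $z\notin R$ and $D$ meets every clause of $A_z$, then $D\supseteq U_p$ for infinitely many $p$. By item 2, $D$ contains an infinite chain.
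\end{proof}

\begin{DEFINITION}\label{def:SCHEME}
An \emph{interval scheme} is a family of open intervals $I_t=(\theta_t-r_t,\theta_t+r_t)$, indexed by words, with $I_\emptyset=(3,4)$ and $0<r_t\le2^{-|t|}$, such that $I_{t0}$ and $I_{t1}$ have disjoint closures contained in $I_t$. For $y\in2^\N$, call $\theta_y$ the unique point of $\bigcap_nI_{y|n}$.
\end{DEFINITION}

For any $\theta$, the words $t$ with $\theta\in I_t$ form a chain.

\section{Complete families and uniformly best estimators}\label{sec:COMP}

Let $\mathcal M$ be the space of families on a fixed countably infinite sample space whose point probabilities are strictly positive $C^\infty$ functions on $\Theta$. By Dini's theorem it is a $G_\delta$ subset of $C^\infty(\Theta)^\N$, hence Polish. A family is \emph{complete} if $0$ is the only unbiased estimator of zero. A \emph{UMVU estimator} is an unbiased estimator, with finite variance at every $\theta$, whose variance is minimal at every $\theta$ among such estimators.

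\begin{THEOREM}\label{theo:COMP}
The complete families form a $\PII$-complete subset of $\mathcal M$. The pairs in $\mathcal M\times C^\infty(\Theta)$ which admit a UMVU estimator form a set that is both $\PII$-hard and $\SIG$-hard.
\end{THEOREM}
\begin{proof}
Completeness is $\PII$ by its definition. Fix $R$, $T$ and an interval scheme. Let $\chi_t\ge0$ be smooth, supported in $I_t$, and equal to $1$ on $I_{t0}\cup I_{t1}$. Put
\[
V_p=2^{|p|}\sum_{t\in U_p}\chi_t .
\]
Let $\alpha_p,\beta_p$, for all words $p$, be nonzero nonnegative smooth functions with pairwise disjoint supports in $(0,1)$. Write $\beta_p^-=\beta_q$ when $p$ is $q0$ or $q1$, and put $\beta_\emptyset^-=0$. Define
\[
f_{p,+}=4^{-|p|}\epsilon_p+V_p+\alpha_p+\beta_p,\qquad
f_{p,-}=4^{-|p|}\epsilon_p+V_p+\alpha_p+\beta_p^- .
\]
Give the point $(p,\pm)$ probability $\epsilon_pf_{p,\pm}(\theta)$, and give the remaining mass to one further point $*$. Each $V_p$ has finitely many possible forms. So the $\epsilon_p>0$ can be chosen, independently of $z$, such that $\sum\epsilon_pf_{p,\pm}$ converges in $C^\infty(\Theta)$, uniformly in $z$, with sum below $1/2$. This defines a continuous map from $2^\N$ to $\mathcal M$.

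Let $\psi$ be an unbiased estimator of zero, and put $a_{p,\pm}=\epsilon_p(\psi(p,\pm)-\psi(*))$. Then $\psi(*)+\sum a_{p,\pm}f_{p,\pm}=0$, with absolute convergence at every $\theta$. Subtract the equation at $\theta=-3$, and evaluate where $\alpha_p>0$ and where $\beta_p>0$. This gives
\begin{equation}\label{eq:FLOW}
a_{p,+}=-a_{p,-}=:a_p,\qquad a_p=a_{p0}+a_{p1},
\end{equation}
and the equation at $-3$ then gives $\psi(*)=0$.

If $a_p\ne0$, then by (\ref{eq:FLOW}) $p$ extends to a sequence $x$ with $|a_{x|n}|\ge2^{-n}|a_p|$ for $n\ge|p|$. Absolute convergence at each $\theta_y$ and Lemma \ref{lem:CODE} show that $x$ is a witness. Conversely, let $x$ be a witness, and take $a_p=1$ on its initial segments and $a_p=0$ elsewhere. At any $\theta$ only finitely many of the functions $V_{x|n},\alpha_{x|n},\beta_{x|n}$ are nonzero. So these coefficients define an unbiased estimator $\zeta$ of zero, with finite variance everywhere. As witnesses are unique, the unbiased estimators of zero are the multiples of $\zeta$ if $z\in R$, and only $0$ if $z\notin R$. This proves the first assertion.

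Next let $g(\theta)$ be the probability of $(\emptyset,+)$, and let $\psi_0$ be the indicator of that point. If $z\notin R$, then $\psi_0$ is the only unbiased estimator, so it is UMVU. Let $z\in R$, and suppose that $\psi=\psi_0+a\zeta$ is UMVU. By the covariance criterion of \cite{LS}, $\psi\zeta$ has mean zero at every $\theta$. Thus $\psi\zeta$ is a multiple of $\zeta$, and $\psi$ is constant on the points $(x|n,\pm)$. Taking $n=1$ gives $a=0$, and then $n=0$ gives $1=0$. So a UMVU estimator exists iff $z\notin R$.

Finally, change $\beta_\emptyset^-$ to a nonzero nonnegative smooth function supported in $(1,2)$, and take $g=-\beta_\emptyset^-$. The same computation gives (\ref{eq:FLOW}) with $a_\emptyset=1$. There is no unbiased estimator if $z\notin R$. If $z\in R$ there is exactly one, and its variance is finite everywhere. So now a UMVU estimator exists iff $z\in R$.
\end{proof}

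\section{Construction of the signal}\label{sec:SIG}

In Section \ref{sec:COMP} the likelihood functions were chosen freely. In a Gaussian family they are exponentials, and only the signal can be chosen. Each clause $c$ will be represented by a finite cluster of signal points, with prescribed values of $g$. Matching these values will force a large cost over one of the words $t\in c$, and any one of these words will suffice.

\subsection{Fixed data}
Write the points of $\R^3$ as $(\sigma,v)$, with $v=(v_1,v_2)$. Put $e(\theta)=(\theta,\theta^2-10)$ and $\Pi=\{v:v_2\ge v_1^2-10\}$. The four \emph{anchors} are
\[
(1,-3,0),\qquad(0,-2,-1),\qquad(0,-1,2),\qquad(0,2,-1).
\]
The last three span a triangle $\Delta$ in the $v$-plane, with the origin in its interior. Once $I_t$ is chosen, define the affine function
\[
\ell_t(v)=r_t^2-\theta_t^2+2\theta_tv_1-v_2-10 .
\]
It satisfies
\begin{equation}\label{eq:ELL}
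\ell_t(e(\theta_t))>0,\qquad \ell_t(v)\le r_t^2-(v_1-\theta_t)^2\quad\text{for } v\in\Pi .
\end{equation}

Let $\mathcal A$ be the Banach algebra of the functions $\sigma\mapsto\int e^{\sigma\xi}d\mu(\xi)$, $\RE\sigma\ge0$, where $\mu$ is a finite signed measure on $(-\infty,0]$. Its norm $\|\cdot\|$ is the total variation of $\mu$. This norm dominates the supremum norm and is invariant under dilations of $\sigma$. For $\delta>0$ the function
\[
w_\delta(\sigma)=\frac{\delta-\sigma}{\delta+\sigma}=-1+2\delta\int_{-\infty}^0e^{\sigma\xi}e^{\delta\xi}\,d\xi
\]
belongs to $\mathcal A$ and has norm $3$. For a real polynomial $F(w,\zeta)=\sum f_{jk}w^j\zeta^k$ put
\[
\|F\|_*=\sum_{j,k}|f_{jk}|\,\|w_\delta^{\,j}\| ,
\]
which does not depend on $\delta$.

\subsection{The inductive step}
List all the clauses as $c_1,c_2,\dots$, in order of nondecreasing level. The intervals of level $n$ are chosen before the clauses of level $n$ are treated, and those of level $1$ are arbitrary. Put $a_0=1$. The clause $c_m$ is treated in three steps.

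\subsubsection{An analytic disc}
Let $\mathcal P_m$ be the convex hull of $\Delta$ and the points $e(\theta_t)$, $t\in c_m$. Choose $\kappa\in(0,1)$ with $\ell_t(\kappa e(\theta_t))>0$ for all $t\in c_m$, and choose distinct angles $\omega_t\in(0,\pi)$. For $0<a_m<a_{m-1}/2$ and $\eta>0$, define
\begin{gather*}
k_t(w)=\frac{\eta}{1+\eta-we^{-i\omega_t}}+\frac{\eta}{1+\eta-we^{i\omega_t}},\\
\gamma_m(w)=\bigl(a_m(1+w),0\bigr)+\kappa\sum_{t\in c_m}k_t(w)\,e(\theta_t).
\end{gather*}
The map $\gamma_m=(\gamma_{m,1},\gamma_{m,2})$ is holomorphic near $|w|\le1$ and real for real $w$.

On the closed unit disc, each fraction in $k_t$ has positive real part and modulus at most $1$. It equals $1$ at its peak $e^{\pm i\omega_t}$. As $\eta\to0$, it tends to $0$ uniformly outside any neighborhood of that peak. The convex hull of $0$ and the points $\kappa e(\theta_t)$ lies in the interior of $\mathcal P_m$. Hence we may fix $a_m$ so small that, for all small $\eta$,
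\begin{equation}\label{eq:DISC}
\RE\gamma_m(w)\in\operatorname{int}\mathcal P_m\quad(|w|\le1),\qquad
\RE\ell_t\bigl(\gamma_m(e^{i\omega_t})\bigr)>0\quad(t\in c_m).
\end{equation}

The intervals $J_m=[7a_m/8,\,9a_m/8]$ are disjoint and lie in $(0,1)$. Fix a smooth $\chi_m$ with values in $[0,1]$, supported in $J_m$, and equal to $1$ near $a_m$. As $\eta\to0$, $\gamma_m(w)\to(a_m(1+w),0)$ uniformly on $|w|\le1/2$. So we may fix $\eta$ such that, in addition:
\begin{itemize}
\item $\gamma_{m,1}$ maps $[-1/4,1/4]$ diffeomorphically onto an interval containing $J_m$, with inverse $\varphi_m$;
\item $\chi_m=1$ near $\gamma_{m,1}(0)$;
\item $q_m=\chi_m\cdot(\gamma_{m,2}\circ\varphi_m)$ has $C^m$ norm at most $2^{-m}$.
\end{itemize}

The set $\{\RE\gamma_m(w):|w|\le1\}$ is compact in the interior of $\mathcal P_m$, and the first anchor has $\sigma=1$. Therefore there is $\varrho_m>0$ with the following property.
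\begin{itemize}
\item[(H)] Suppose $|\theta_t'-\theta_t|\le\varrho_m$ for all $t\in c_m$. Then every point $(\sigma,\RE\gamma_m(w))$ with $0\le\sigma\le\varrho_m$ and $|w|\le1$ is in the convex hull of the anchors and the points $(0,e(\theta_t'))$.
\end{itemize}

\subsubsection{The cluster}
Let $\Lambda_m$ be the finite set consisting of $1$ and the heights of the earlier clusters. Heights are positive numbers, defined in the next step. Apply Lemma \ref{lem:INT} of the Appendix to the functions $\ell_t\circ\gamma_m$, which is allowed by (\ref{eq:DISC}). It gives an integer $L_m>m$ and numbers $\lambda_{m,t}>0$. For every small $h_m>0$ it also gives real polynomials $F_{m,t}$, $t\in c_m$, with
\begin{gather}
\|F_{m,t}\|_*\le 2^{-m}\,m^{-1}\,3^{-|\Lambda_m|-1},\label{eq:SMALL}\\
F_{m,t}\bigl(jh_m,\,e^{\lambda_{m,t}\ell_t(\gamma_m(jh_m))}\bigr)=
\begin{cases}L_m!\,(-h_m)^{L_m},&j=0,\\0,&1\le j\le L_m.\end{cases}\label{eq:VAL}
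\end{gather}
The $m$-th \emph{cluster} consists of the parameters $\theta_{m,j}=\gamma_{m,1}(jh_m)$, $0\le j\le L_m$. Fix $h_m$ so small that $L_mh_m<1/4$, that $\chi_m=1$ on the cluster, and that there is a smooth $g_m$ supported in $J_m$ with
\begin{gather*}
g_m(\theta_{m,0})=m\,L_m!\,(-h_m)^{L_m},\qquad g_m(\theta_{m,j})=0\quad(j\ge1),\\
\|g_m\|_{C^m}\le2^{-m-1}.
\end{gather*}
This is possible because a bump of that height, and of width proportional to $h_m$, has $C^m$ norm $O(h_m^{L_m-m})$.

\subsubsection{The heights}
For $\delta_m>0$ let $\sigma_m(w)=\delta_m(1-w)/(1+w)$, which is the inverse function of $w_{\delta_m}$. The \emph{heights} of the cluster are the numbers $\sigma_{m,j}=\sigma_m(jh_m)$. Define in $\mathcal A$
\begin{gather*}
B_m=\prod_{j=0}^{L_m}\frac{\sigma-\sigma_{m,j}}{\sigma+\sigma_{m,j}},\qquad
E_{m,m}=\frac{\sigma}{\sigma+\delta_m}\prod_{\alpha\in\Lambda_m}w_\alpha,\\
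E_{k,m}=E_{k,m-1}B_m\quad(k<m).
\end{gather*}
Fix $\delta_m$ so small that:
\begin{enumerate}
\item[(a)] $|\sigma_m(w)|\le\varrho_m$ for $|w|\le2^{-1/L_m}$;
\item[(b)] $\varsigma_m=\chi_m\cdot(\sigma_m\circ\varphi_m)$ has $C^m$ norm at most $2^{-m}$;
\item[(c)] $3/8\le E_{m,m}(\delta_m)\le1/2$;
\item[(d)] $\|E_{k,m}-E_{k,m-1}\|\le2^{-m-3}$ for all $k<m$.
\end{enumerate}
Only (d) needs an argument. The function $B_m-1$ is the transform of $\delta_mf(\delta_m\xi)\,d\xi$, for some $f\in L_1$ independent of $\delta_m$. The measure $\mu$ of $E_{k,m-1}$ has total mass $E_{k,m-1}(0)=0$. Hence the norm in (d) is at most
\[
\int\|f(\cdot-\delta_m\xi)-f\|_{L_1}\,d|\mu|(\xi),
\]
which tends to $0$ with $\delta_m$.

When all the clauses of level $n$ have been treated, choose $I_{t0}$ and $I_{t1}$ for each $t\in2^n$. Take them as in Definition \ref{def:SCHEME}, and within distance $\varrho_m$ of $\theta_t$ for every clause $c_m$ of level $n$. This completes the induction. It ensures that
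\begin{equation}\label{eq:NEAR}
|\theta_y-\theta_t|\le\varrho_m\qquad\text{whenever } t\in c_m \text{ and } y \text{ extends } t .
\end{equation}

\subsection{The signal and the functions to be estimated}
By (c) and (d), the limits $E_m=\lim_nE_{m,n}$ exist in $\mathcal A$, and
\begin{equation}\label{eq:E}
\|E_m\|\le3^{|\Lambda_m|+1},\qquad 1/4\le E_m(\delta_m)\le1 .
\end{equation}
Each $E_m$ vanishes at $0$, at $1$, and at the heights of every cluster other than the $m$-th.

Choose a smooth $\varsigma_0\ge0$ with $\varsigma_0(-3)=1$ and $\varsigma_0=0$ on $[-2,4]$. Choose a smooth $q_0$ with $q_0(\theta)\ge\theta^2-10$, with equality on $[3,4]$, which vanishes on $[0,1]$ and takes the values $0,-1,2,-1$ at $-3,-2,-1,2$. Define
\[
b(\theta)=\Bigl(\sum_{m\ge0}\varsigma_m(\theta),\ \theta,\ \sum_{m\ge0}q_m(\theta)\Bigr).
\]
This is a $C^\infty$ curve in $[0,\infty)\times\Pi$. It passes through the anchors, $b(0)=0$, and $b(\theta)=(0,e(\theta))$ on $[3,4]$. On the clusters,
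\begin{equation}\label{eq:CLUSTER}
b(\theta_{m,j})=\bigl(\sigma_m(jh_m),\,\gamma_m(jh_m)\bigr).
\end{equation}
Let $Z$ be the union of $\{-3,-2,-1,0,2\}$, the clusters and $[3,4]$. It is closed, so there is a smooth $\tau\ge0$ on $\Theta$ whose zero set is exactly $Z$.

\begin{DEFINITION}\label{def:SIGNAL}
Define the signal $s:\Theta\to\R^6$ and, for $A\subseteq\mathcal C$, the function $g_A$ by
\[
s(\theta)=\bigl(b(\theta),\,\tau(\theta),\,\theta\tau(\theta),\,\theta^2\tau(\theta)\bigr),\qquad
g_A=\sum_{m:\,c_m\in A}E_m(\delta_m)\,g_m .
\]
\end{DEFINITION}

\begin{OBSERVATION}\label{obs:CONT}
The second coordinate of $s(\theta)$ is $\theta$, so $s$ is a $C^\infty$ embedding. It does not depend on $A$. The map $A\mapsto g_A$ is continuous from $2^{\mathcal C}$ to $C^\infty(\Theta)$. Each $g_A$ is supported in $[0,1]$ and satisfies $|g_A'|\le1/2$.
\end{OBSERVATION}

\section{Equivalence of estimation and selection}\label{sec:EQ}

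\subsection{From an estimator to a selection}

\begin{LEMMA}\label{lem:NEC}
If $g_A$ has an unbiased estimator, then $A$ is solvable.
\end{LEMMA}
\begin{proof}
Take $\nu$ from item 2 of Lemma \ref{lem:LAP}. For $\theta\in Z$ the coordinates of $s(\theta)$ after the third vanish. We evaluate $\widehat\nu$ and $M_\nu$ only at such points, and omit those coordinates.

Let $c_m\in A$. For each $t\in c_m$ take any sequence $y(t)$ extending $t$. Call $K$ the maximum of $M_\nu$ over the anchors and the points $b(\theta_{y(t)})$. For $|w|\le2^{-1/L_m}$ consider
\[
H(w)=\widehat\nu\bigl(\sigma_m(w),\gamma_m(w)\bigr).
\]
By (a), (H) and (\ref{eq:NEAR}), the real part of the argument lies in the convex hull of those finitely many points. By convexity of the exponential, the integrand is dominated by a fixed $|\nu|$-integrable function, and $|H|\le K$. In particular $H$ is holomorphic in the open disc.

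By (\ref{eq:CLUSTER}), $H$ vanishes at $h_m,2h_m,\dots,L_mh_m$. Dividing by the Blaschke product with these zeros in the disc of radius $2^{-1/L_m}$, we obtain
\[
|H(0)|\le2K\,L_m!\,h_m^{L_m}.
\]
On the other hand, (\ref{eq:E}) gives
\[
|H(0)|\ge|g_A(\theta_{m,0})|\ge\tfrac14\,m\,L_m!\,h_m^{L_m}.
\]
Hence $K\ge m/8$, for every choice of the sequences $y(t)$.

For all large $m$ the cost at each anchor is below $m/8$. For such $m$ there is then a word $t(c_m)\in c_m$ such that
\[
M_\nu(b(\theta_y))\ge m/8\qquad\text{for every } y \text{ extending } t(c_m).
\]
Otherwise the $y(t)$ could be chosen with $K<m/8$. Select $t(c_m)$ arbitrarily for the finitely many remaining clauses of $A$. Since $M_\nu(b(\theta_y))$ is finite for each $y$, no $y$ extends $t(c_m)$ for infinitely many $m$.
\end{proof}

\subsection{From a selection to an estimator}
The last three coordinates of $s$ allow arbitrary continuous corrections off $Z$.

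\begin{LEMMA}\label{lem:FREE}
Let $f$ be continuous on $\Theta$ and zero on $Z$. There are finite signed measures $\nu_k$ on $\R^6$ with $\sum_k\sup_\theta M_{\nu_k}(s(\theta))<\infty$ and $\sum_k\widehat\nu_k\circ s=f$.
\end{LEMMA}
\begin{proof}
First let $f\ne0$ have compact support $J\subseteq\Theta\setminus Z$. For $a\in J$ and a constant $C>0$, put
\[
\Phi_a(\theta)=\tau(\theta)\Bigl[\frac1{\tau(a)}-\frac{\tau'(a)}{\tau(a)^2}(\theta-a)-C(\theta-a)^2\Bigr]-1 .
\]
This is an affine function of $s(\theta)$, and $\Phi_a(a)=\Phi_a'(a)=0$. Hence
\[
\Phi_a(\theta)=-(\theta-a)^2Q(a,\theta),\qquad Q(a,\theta)=Q_0(a,\theta)+C\tau(\theta),
\]
where $Q_0$ is continuous on $J\times\Theta$ and independent of $C$. Where $\tau(\theta)=0$ we have $Q_0=(\theta-a)^{-2}>0$. By compactness we may fix $C$ so that $Q$ has a positive minimum. Define
\[
S_\lambda f(\theta)=\int_Jf(a)\,\bigl(\lambda Q(a,a)/\pi\bigr)^{1/2}\,e^{\lambda\Phi_a(\theta)}\,da .
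\]
The substitution $a=\theta+u/\sqrt\lambda$ and dominated convergence show that $S_\lambda f\to f$ uniformly on $\Theta$ as $\lambda\to\infty$. The same holds for $|f|$.

The function $S_\lambda f$ is the transform, along $s$, of a finite measure whose cost is at most $S_\lambda|f|$. It is constant on $Z$, since $\Phi_a=-1$ there, and this constant tends to $0$. Remove it by adding an atom at the origin. For large $\lambda$ we obtain a measure with cost at most $2\|f\|_\infty$, whose transform along $s$ is continuous, zero on $Z$, and as close to $f$ as we wish.

A general $f$ is a uniform limit of functions with compact support in $\Theta\setminus Z$ and no larger supremum norm. So there is such a measure $\nu_1$ with $\|f-\widehat\nu_1\circ s\|_\infty\le\|f\|_\infty/2$. Repeat with the remainder. The costs are bounded by a geometric series.
\end{proof}

\begin{LEMMA}\label{lem:SUF}
If $A$ is solvable, then $g_A$ has an unbiased estimator with $|\psi(\x)|\le Ce^{|\x|^2/2}$.
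\end{LEMMA}
\begin{proof}
Take a selection for $A$. For $c_m\in A$ and $t=t(c_m)$, define
\[
G_m(\sigma,v)=m\,E_m(\sigma)\,F_{m,t}\bigl(w_{\delta_m}(\sigma),\,e^{\lambda_{m,t}\ell_t(v)}\bigr).
\]
Expanding $F_{m,t}$ writes $G_m$ as a finite sum of elements of $\mathcal A$ multiplied by exponentials of affine functions of $v$. So $G_m$ is the transform of a finite measure on $\R^3\subseteq\R^6$. Its cost is finite whenever $\sigma\ge0$. If also $\ell_t(v)\le0$, then by (\ref{eq:SMALL}) and (\ref{eq:E}) the cost is at most
\[
m\,\|E_m\|\,\|F_{m,t}\|_*\le2^{-m}.
\]
By (\ref{eq:ELL}) this bound holds at $b(\theta)$ for every $\theta\notin I_{t(c_m)}$.

A given $\theta$ lies in $I_{t(c_m)}$ for only finitely many $m$, since otherwise the selected words would contain an infinite chain. Hence the total cost is finite at every $\theta$. Moreover, the series $G=\sum_{c_m\in A}G_m\circ b$ converges uniformly on $[-3,3]$, so $G$ is continuous there.

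By (\ref{eq:VAL}) and (\ref{eq:CLUSTER}), $G_m\circ b$ agrees with $E_m(\delta_m)g_m$ on the $m$-th cluster. At every other point of $Z$ the first coordinate of $b$ is a zero of $E_m$, so both functions vanish. Thus $G=g_A$ on $Z$. Since $Z\supseteq[3,4]$, the function $g_A-G$ is continuous on all of $\Theta$. Apply Lemma \ref{lem:FREE} to it, and then item 1 of Lemma \ref{lem:LAP}, noting that $s(0)=0$.
\end{proof}

\begin{OBSERVATION}\label{obs:PAD}
Lemmas \ref{lem:NEC} and \ref{lem:SUF} hold, with the same proofs, when zero coordinates are appended to $s$. The equivalence they establish also holds for $n$ independent observations with any noise covariance $\varepsilon I$, $\varepsilon>0$. In item 1 of Lemma \ref{lem:LAP}, use the kernel $e^{\x_1\cdot\xi-\varepsilon|\xi|^2/2}$. In item 2, take the image of $\psi\,dN(0,\varepsilon I)^{\otimes n}$ under $\sum_j\x_j/\varepsilon$. The factor multiplying $g$ becomes $e^{n|s|^2/(2\varepsilon)}$, and Lemma \ref{lem:NEC} uses only that it is at least $1$.
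\end{OBSERVATION}

\section{Main Theorem}\label{sec:MAIN}

\begin{THEOREM}[Main Theorem]\label{theo:MAIN}
Each of the following sets is $\SIG$-complete.
\begin{enumerate}
\item The set of $g\in C^\infty(\Theta)$ which have an unbiased estimator in the single Gaussian family with the signal $s$ of Definition \ref{def:SIGNAL}.
\item For any fixed $d\ge6$, the set of $C^\infty$ embeddings $\Theta\to\R^d$ in whose Gaussian family the parameter itself has an unbiased estimator.
\item The set of $g\in C^\infty(\Theta)$, extended by $g(\theta_T)=0$, for which Problem \ref{prob:VAR} is solvable in the following family of mutually absolutely continuous laws, indexed by $\Theta$ and one further point $\theta_T$:
\[
P_\theta=N\bigl((s(\theta),0),\,I_7\bigr),\qquad P_{\theta_T}=N\bigl((0,\dots,0,1),\,\tfrac14I_7\bigr).
\]
\end{enumerate}
\end{THEOREM}
\begin{proof}
The three sets are $\SIG$ by Observation \ref{obs:UPPER}. By Lemmas \ref{lem:NEC} and \ref{lem:SUF}, $g_A$ has an unbiased estimator iff $A$ is solvable. Item 1 follows from Theorem \ref{theo:SEL} and the continuity of $A\mapsto g_A$.

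For item 2, Observation \ref{obs:CONT} shows that $\vartheta_A(\theta)=\theta+g_A(\theta)$ is a diffeomorphism of $\Theta$ which depends continuously on $A$. Take the signal $s\circ\vartheta_A^{-1}$, with $d-6$ zero coordinates appended. Estimating its parameter is the same as estimating $\theta+g_A(\theta)$ in the original parametrization. The second coordinate of the observation is unbiased for $\theta$. So the new parameter has an unbiased estimator iff $g_A$ has one.

For item 3, a solution for $g_A$ is unbiased on $\Theta$, so $A$ is solvable by Observation \ref{obs:PAD}. Conversely, let $A$ be solvable, and apply the estimator of Lemma \ref{lem:SUF} to the first six coordinates. Its square is $O(e^{|\x|^2})$, so it is integrable under $P_{\theta_T}$. Adding a multiple of the seventh coordinate makes the mean zero at $\theta_T$, and changes no other mean.
\end{proof}

In Barankin's theorem, failure of (\ref{eq:BAR}) is witnessed by a sequence of finite sets of test points and coefficients. Checking such a sequence is a Borel condition. The next definition allows much more general witnesses, such as sequences of priors, measures or continuous functions, and also more general checks.

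\begin{DEFINITION}
A \emph{Barankin-type criterion} for a Polish space $\mathcal X$ of problems is a Polish space $\mathcal Y$ of certificates together with a coanalytic set $V\subseteq\mathcal X\times\mathcal Y$, such that a problem $x$ is unsolvable iff $(x,y)\in V$ for some $y\in\mathcal Y$.
\end{DEFINITION}

\begin{COROLLARY}
There is no Barankin-type criterion for any of the three classes of problems in Theorem \ref{theo:MAIN}. In particular, in none of them is solvability a Borel, analytic or coanalytic condition.
\end{COROLLARY}
\begin{proof}
Each of these possibilities would make the set of solvable problems $\PII$.
\end{proof}

Thus both restrictions in (\ref{eq:BAR}) are indispensable. In items 1 and 2 the postulate holds and only the variance requirement is removed. In item 3 the variance requirement is kept and only the postulate is removed.

Every necessary condition of class $\PII$ must also fail to be sufficient. Here is one instance.

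\begin{COROLLARY}
In the Gaussian family with signal $s$ there is a $g\in C^\infty(\Theta)$ with the following property. For every Borel probability measure on $\Theta$, some estimator is integrable with mean $g(\theta)$ at almost every $\theta$, and yet $g$ has no unbiased estimator. In particular, $g$ has an unbiased estimator on every countable set of test points.
\end{COROLLARY}
\begin{proof}
The relation ``$\psi$ is integrable with mean $g(\theta)$ at $\mu$-almost every $\theta$'' is Borel in $(\psi,g,\mu)$, by Observation \ref{obs:UPPER} and \cite{KECHRIS}, Section 17. Hence the functions $g$ which admit such a $\psi$ for every $\mu$ form a $\PII$ set. It contains the set in item 1 of Theorem \ref{theo:MAIN}, and cannot be equal to it.
\end{proof}

\begin{OBSERVATION}
The dimension $6$ is not claimed to be minimal. If the interval is replaced by the compact parameter set $Z$, the same proofs give item 1 with the signal $b$ in $\R^3$. The construction uses smooth cutoffs, and it leaves open the case of real analytic signals.
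\end{OBSERVATION}

\appendix
\section{Appendix}

\begin{LEMMA}\label{lem:POW}
For every $\Gamma>1$ there is a constant $C$ with $\|w_\delta^{\,j}\|\le C\Gamma^j$ for all $j\ge0$.
\end{LEMMA}
\begin{proof}
Take $\delta=1$. The function $w_1^{\,j}-(-1)^j$ is the transform of a density $f_j$ on $(-\infty,0]$, equal to $e^\xi$ times a polynomial. Let $0<a<1$. On the line $\RE\sigma=-a$ we have $|w_1|\le\Gamma_a=(1+a)/(1-a)$, and so
\[
|w_1^{\,j}-(-1)^j|\le j\,\Gamma_a^{\,j}\,|w_1+1|=\frac{2j\,\Gamma_a^{\,j}}{|1+\sigma|}.
\]
The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|f_j\|_{L_1}\le(2a)^{-1/2}\,\|e^{-a\xi}f_j\|_{L_2}\le C_a\,j\,\Gamma_a^{\,j}.
\]
Choose $a$ with $\Gamma_a<\Gamma$.
\end{proof}

The next proof uses the familiar device of absorbing negative frequencies into a high power of $w$.

\begin{LEMMA}\label{lem:INT}
Let $(f_t)$ be a finite family of functions holomorphic near $|w|\le1$ and real for real $w$. Assume that each $\RE f_t$ is positive at some nonreal point of the unit circle. Let $\epsilon>0$ and $m\in\N$. Then there are an integer $L>m$ and numbers $\lambda_t>0$ such that, for every small $h>0$, there are real polynomials $F_t(w,\zeta)$ with $\|F_t\|_*\le\epsilon$ and
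\[
F_t\bigl(w,e^{\lambda_tf_t(w)}\bigr)=\prod_{k=1}^L(w-kh)\qquad\text{for } w=0,h,\dots,Lh .
\]
\end{LEMMA}
\begin{proof}
a) Fix $t$ and omit it from the notation. Choose a smooth $\chi$ on the unit circle, with values in $[0,1]$ and $\chi(\bar w)=\chi(w)$. Take it supported in $\{\RE f>0\}$ and equal to $1$ on two conjugate open arcs. The support of $1-\chi$ lies in the interior of a set $Y$ which is symmetric under conjugation and consists of two disjoint thin closed annular sectors. The complement of $Y\cup\{0\}$ is connected. By Runge's theorem there is a polynomial $O$ with $O(0)=1$ which is as small as we wish on $Y$. Averaging $O(w)$ with $\overline{O(\bar w)}$ makes its coefficients real. By Cauchy's estimates, $(1-\chi)O$ is as small as we wish in $C^1$ of the circle.

With $O$ fixed, choose $\lambda$ so large that $|\chi Oe^{-\lambda f}|\le1/16$ on the circle. Approximate this smooth function in $C^1$ by a Fourier partial sum $S(w)=\sum_{|k|\le N}s_kw^k$, whose coefficients are real. The $C^1$ norm controls the sum of the moduli of the Fourier coefficients. So these choices can be made such that $|S|\le1/8$ on the circle, and the moduli of the Fourier coefficients of $Se^{\lambda f}-O$ have sum at most $1/8$.

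Let $W$ be the part of degree $\le0$ of $Se^{\lambda f}-O$. Since $e^{\lambda f}$ and $O$ are holomorphic, $W$ involves only the degrees $-N,\dots,0$. Hence
\[
P(w,\zeta)=w^N\bigl(S(w)\,\zeta-W(w)\bigr)
\]
is a real polynomial of degree at most $2N$ in $w$ and at most $1$ in $\zeta$. It satisfies $|P|\le1/4$ for $|w|=|\zeta|=1$. The function $Se^{\lambda f}-W$ is holomorphic, with value $O(0)=1$ at the origin. Thus the Taylor series of $P(w,e^{\lambda f(w)})$ begins with the term $w^N$. By allowing zero coefficients in $S$, we may use the same $N\ge1$ for all $t$.

b) Every coefficient of $P^n$ has modulus at most $4^{-n}$. Lemma \ref{lem:POW} with $\Gamma=2^{1/(2N)}$ gives
\[
\|P^n\|_*\le C\,(2Nn+1)(n+1)\,2^{-n}.
\]
Fix $n>m$ so that this is at most $\epsilon/2$, and put $L=Nn$. For each $t$, the Taylor polynomial of degree $L$ of $H_t(w)=P_t^n(w,e^{\lambda_tf_t(w)})$ is $w^L$.

c) Let $K_{t,h}$ be the polynomial of degree at most $L$ which interpolates $H_t$ at $0,h,\dots,Lh$. As $h\to0$, the divided differences of $H_t$ tend to its Taylor coefficients, so $K_{t,h}\to w^L$ coefficientwise. Also $\prod_{k=1}^L(w-kh)\to w^L$. Therefore
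\[
F_t(w,\zeta)=P_t^n(w,\zeta)-K_{t,h}(w)+\prod_{k=1}^L(w-kh)
\]
takes the required values, and $\|F_t\|_*\le\epsilon$ for all small $h$.
\end{proof}

\end{document}
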